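# Containing a spread on a lattice: how many tests are needed, and what does exploration gain?

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infection starts at an unknown node of a contact network. Each day $B$ nodes can be tested, and only those that test positive are isolated. Chen, Nikpey, Kim, Sarkar and Saeedi-Bidokhti proved that exploration can beat exploitation in this problem, on a line with deterministic transmission and an initial belief that excludes the true source. We determine the optimal performance on the $d$-dimensional torus with $N$ nodes, for every $d$ and every transmission probability. For $d\ge3$ there is a critical budget, equal to $N^{(d-2)/(2d-1)}$ up to a polylogarithmic factor. Below it, every policy lets almost all nodes become infected. Above it, an explicit exploration policy attains the optimal order $(N/B)^{d/(d+1)}$ of cumulative infections. A polylogarithmic budget suffices for $d=2$, and eight tests suffice for $d=1$. We further prove that exploration is necessary even with a correct, almost uniform prior and exact posteriors. Exploitation can then lose a factor of nearly $B^{d/(d+1)}$, and for $d\geq 3$ it can lose almost the whole network over a polynomial range of budgets at which exploration contains the spread.

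## I. Introduction

We study a spread that must be located by tests before it can be stopped. A policy first has to find the outbreak, and then has to isolate a moving boundary that it cannot see. Both tasks draw on the same daily budget, and a slow search leaves a larger boundary to isolate.

Chen et al. [1] formulated this problem and proposed exploitation policies, which test the nodes that look most dangerous under the current belief. Their theorem on the necessity of exploration [1, Theorem 3] concerns a line with certain transmission, no latency or recovery, and ten tests per day. The initial belief gives probability zero to the infected end of the line. They show that spending one test at random improves on exploitation by a factor that grows with the size of the network. This leaves three questions. What can the best policy achieve? What happens beyond the line and under random transmission? Is exploration still needed when the belief is correct?

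The closest results on containment concern the firefighter problem, where the infection is visible and healthy nodes are protected in advance. On $\mathbb Z^d$, order $t^{d-2}$ protections on day $t$ are sufficient [2], [3] and necessary [4]. A stochastic version, also with full information, is studied in [5]. In our setting no barrier can be built in advance: a node must be caught after it is infected and before it transmits. The cost of not observing the infection is studied for curing in [6], and the race between tracing and infection on trees in [7]. A discontinuous transition caused by limited testing was observed in simulations in [8].

**Our Contributions.** We answer the three questions on tori of every dimension, for every transmission probability.

- We give a policy that needs no prior and has $O((N/B)^{d/(d+1)})$ cumulative infections. We prove that this order is optimal (Theorems 1 and 2).
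- For $d\ge3$ we locate the critical budget at $N^{(d-2)/(2d-1)}$, up to a constant factor for certain transmission and a polylogarithmic factor in general. Across this window the optimum falls from $(1-o(1))N$ to $O(N^{d/(2d-1)})$.
- We strengthen [1, Theorem 3] by proving a polynomial gap between exploitation and exploration with neither a wrong belief nor approximate inference (Theorem 3).

## II. Modeling

The network is the torus $\mathcal V=(\mathbb Z/n\mathbb Z)^d$, with $N=n^d$ nodes. We write $|x-y|$ for graph distance and $\partial_x$ for the neighbors of $x$. On $\mathbb R^d$, $|\cdot|$ is the $\ell_1$ norm. As in [1, Theorem 3], there is no latency and no recovery. On day $0$ only an unknown source $s$ is infectious. Each day $t=0,1,\dots$ has two steps.

1. The policy tests at most $B$ nodes, chosen from earlier results and its own randomness. Infectious nodes test positive and are isolated at once and permanently.
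2. Each non-isolated infectious node infects each susceptible neighbor independently with probability $\beta\in(0,1]$. These neighbors are infectious from day $t+1$.

Let $C^\pi$ be the number of nodes ever infected under policy $\pi$. We fix $d$ and $\beta$, let $N\to\infty$, and put $\ell=\lceil\log_2N\rceil$. Unless stated otherwise, constants $c,C>0$ and those in $O(\cdot)$ depend only on $d,\beta$, and may change from line to line.

Let $\sigma(x)$ be the first day on which $x$ is infectious. Give the edges independent weights with $\Pr(w_e=k)=\beta(1-\beta)^{k-1}$, $k\ge1$, representing the number of attempts needed to cross $e$. If $x$ is not isolated before day $\sigma(x)+w_{xy}$, then $\sigma(y)\le\sigma(x)+w_{xy}$. Every infected $y\ne s$ attains equality for some such neighbor $x$.

Let $W(x,y)$ be the least weight of a path from $x$ to $y$, and call a minimizing path a *geodesic*. The infection time without intervention is $\tau(x)=W(s,x)$, and
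$$|x-s|\le\tau(x)\le\sigma(x).\tag{1}$$
The Chernoff bound along one shortest path gives
$$\Pr(\tau(x)>t)\le e^{-\beta t/8}\quad\text{if }|x-s|\le\beta t/2.\tag{2}$$

## III. Exploitation and Exploration

### A. Exploitation Policies

Suppose that $s$ is drawn from a known prior $p$. Let $u_x=u_x(t)$ be the exact probability that $x$ is infectious on day $t$ given all earlier results, and let $\bar u=\max_xu_x$. Before the first positive test, the objective of [1, (5)–(6)] is
$$S(\mathcal D)=\sum_y(1-u_y)\Big[\prod_{z\in\partial_y\setminus\mathcal D}(1-\beta u_z)-\prod_{z\in\partial_y}(1-\beta u_z)\Big],$$
where $\mathcal D$ is the set of untested nodes. The reward-based policy RbEx [1, Algorithm 2] tests the $B$ nodes with the largest $S(\{x\})$. The greedy policy [1, Algorithm 1] builds $\mathcal D$ by repeatedly adding the node that increases $S$ least.

**Definition 1.** A policy is an *exploitation policy* if, as long as all earlier results are negative, it never tests a node $x$ while leaving untested a node $x'$ with $u_x<(1-2d\bar u)u_{x'}$. After the first positive result it is unrestricted.

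**Lemma 1.** *RbEx, the greedy policy, and exact minimization of $S(\mathcal D)$ over $|\mathcal D|=N-B$ are exploitation policies, under any tie-breaking rule.*

The proof is in Appendix A.

### B. The Search–Track–Sweep Policy

Our policy gives each node a deadline $\varphi(x)$, and the deadlines move across the network at least as fast as the infection. The following lemma, also proved in Appendix A, explains why this stops the spread.

**Lemma 2.** *Let $\varphi$ take nonnegative integer values that differ by at most $1$ on neighbors. Suppose that every node $y$ with $\sigma(y)\le\varphi(y)+1$ satisfies one of the following:*

*(a) $y$ is tested on days $\varphi(y)$ and $\varphi(y)+1$, unless already isolated;*

*(b) $\sigma(x)\le\varphi(x)$ for every neighbor $x$ of $y$.*

*Then every node $x$ that is ever infected has $\sigma(x)\le\varphi(x)+1$.*

Thus only nodes reached close to their deadlines need tests. The policy must find these nodes beforehand, and must avoid having too many of them due on one day. Set
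$$R=\lceil(N/B)^{1/(d+1)}\rceil,\qquad T_0=\lceil2dR/\beta\rceil,\qquad T_1=T_0+R.$$
The *search nodes* are those with all coordinates in $\{0,R,\dots,(\lfloor n/R\rfloor-1)R\}$. There are at most $N/R^d\le BR$ of them. They are at least $R$ apart, and every node is within distance $dR$ of one. By (1), at most $m_0=m_0(d,\beta)$ of them are infected by day $T_1$.

For $d\ge2$ put
$$L=\lceil(d+4)\ell/\beta\rceil,\qquad D=8L\ell,\qquad h_r=8dLr.$$
A *scale* is a power of two $r$ with $r\ge3D$ and $h_r\le R$. Let $r_0$ and $r_1$ be the smallest and largest scales. With $J=\lfloor\log_2R\rfloor$, $\varepsilon=1/(100\cdot2^d(J+1))$ and independent uniform $\xi_{j,z}\in[0,1]$, define on $\mathbb Z^d$
$$\psi(x)=\varepsilon\sum_{j=0}^J\sum_{z\in2^j\mathbb Z^d}\xi_{j,z}\big(2^j-\|x-z\|_\infty\big)^+,\qquad\varphi(x)=2T_1+\lfloor\psi(x)\rfloor.$$
On each cell of $2^j\mathbb Z^d$ at most $2^d$ terms of level $j$ are nonzero. Hence $\psi$ is $\frac1{100}$-Lipschitz and $0\le\psi\le R$, so
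$$2T_1\le\varphi\le3T_1,\qquad|\varphi(x)-\varphi(y)|\le1+|x-y|/100.\tag{3}$$
In particular, $\varphi$ differs by at most $1$ on neighbors.

**Algorithm 1: Search–Track–Sweep (STS), for $d\ge2$.**

- **Step 1 (Search).** Test all search nodes during days $T_0,\dots,T_1-1$. Let $z_0$ be a positive one. Identify the ball of radius $20T_1=o(n)$ around $z_0$ with a ball in $\mathbb Z^d$, translated so that every positive search node has distance at least $5$ from $r_0\mathbb Z^d$.
- **Step 2 (Track).** An *$r$-probe* is a test of a node $z\in r\mathbb Z^d$ on day $\varphi(z)-h_r$. A node is *$r$-flagged* if both a positive and a negative $r$-probe lie within distance $3h_r$ of it. Make an $r_1$-probe at every $z\in r_1\mathbb Z^d$ with $|z-z_0|\le6T_1$. For each scale $r<r_1$, make an $r$-probe at every $2r$-flagged node of $r\mathbb Z^d$.
- **Step 3 (Sweep).** Test every $r_0$-flagged node $x$ on days $\varphi(x)$ and $\varphi(x)+1$.

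Steps 2 and 3 run concurrently. An isolated node counts as positive without being retested. The policy stops if the search finds nothing or if a day's tests would exceed $B$.

The translation in Step 1 exists because each positive search node excludes nine shifts of the first coordinate modulo $r_0$, and $r_0>9m_0$. The policy uses only past results: by (3), all $r$-probes within distance $3h_r$ of $x$ take place before day $\varphi(x)-h_r/2$.

There are two simpler cases.

- If $d=1$, follow the search by testing every $x$ on days $\varphi(x)$ and $\varphi(x)+1$, where $\varphi(x)=T_1+\lfloor|x-z_0|/2\rfloor$.
- If $\beta=1$ and $d\ge3$, run Algorithm 1 with $L=1$, $D=4d+4m_0$ and $\psi(x)=\min\{|(x-z_0)_1|/100,\,T_1\}$. Property (3) still holds.

## IV. Performance Guarantees

### A. Containment above the Critical Budget

**Theorem 1.** *There is $K=K(d,\beta)$ such that the following holds for large $N$. Let*
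$$B_0=\begin{cases}8,&d=1,\\ K\,N^{(d-2)/(2d-1)},&d\ge3\text{ and }\beta=1,\\ \ell^K N^{(d-2)/(2d-1)},&\text{otherwise.}\end{cases}$$
*If $B_0\le B\le N/\ell^K$, then for every source, with probability at least $1-1/N$,*
$$C^{STS}\le K(N/B)^{d/(d+1)}.$$
*In particular, $\mathbb E[C^{STS}]=O((N/B)^{d/(d+1)})$.*

*Roadmap of proof: The search ends when the outbreak has radius $O(R)$. The probes then locate the surface $\{\tau\approx\varphi\}$ at finer and finer scales. They isolate nodes and so disturb the spread, but they delay it by at most $D$ days. The tests of day $t$ lie near the intersection of a level set of $\tau$ with a level set of $\varphi$. Because $\varphi$ is random at every scale, there are at most $R^{d-2}\ell^{C}$ of them. See Appendix B.*

### B. Necessity of the Critical Budget

**Theorem 2.** *Let the source be drawn from a prior with $\max_xp(x)\le2/N$, and let $\pi$ be any policy, which may know $p$.*

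*(i) If $B=o(N)$, then $\mathbb E[C^\pi]\ge c(N/B)^{d/(d+1)}$ for large $N$.*

*(ii) If $d\ge3$ and $B=o(N^{(d-2)/(2d-1)})$, then $C^\pi/N\to1$ in probability.*

*Roadmap of proof: The tests of the first $T$ days can reveal only $O(BT^{d+1})$ possible sources. If the outbreak stays hidden until $T^{d-2}\gg B$, its boundary grows faster than it can be isolated. See Appendix C.*

### C. Necessity of Exploration

Call a sequence of priors *almost uniform* if $\max_x|Np(x)-1|\to0$. In the next theorem the source is drawn from $p$, and the exploitation policy knows $p$ and computes exact posteriors.

**Theorem 3.** *Let $B_0\le B\le N^{d/(d+1)}$.*

*(i) For every $\omega=\omega(N)\to\infty$ there are almost uniform priors under which every exploitation policy $\pi$ satisfies, with probability $1-o(1)$,*
$$\frac{C^\pi}{C^{STS}}\ge\frac{B^{d/(d+1)}}{\omega}.$$

*(ii) If $d\ge3$ and $B=o(N^{(d-2)/(d+1)})$, there are almost uniform priors under which every exploitation policy $\pi$ satisfies, with probability $1-o(1)$,*
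$$C^\pi=(1-o(1))N,\qquad\text{while}\qquad C^{STS}=O(N^{d/(2d-1)}).$$

*Roadmap of proof: We raise the prior very slightly on a sequence of cubes. On each day the next unvisited cube contains $B$ nodes that outrank every node far from it and from the earlier cubes. The tests therefore cluster, and the search takes nearly $N^{1/(d+1)}$ days whatever the budget. See Appendix D.*

The mechanism is the redundancy of batches chosen by individual scores, which is familiar in active learning [9]. For example, let $d=3$ and $B=\lfloor N^b\rfloor$. For $b<1/5$ every policy loses almost all nodes. For $1/5<b<1/4$ exploitation still does, while STS loses $O(N^{3(1-b)/4})$ nodes, which is optimal.

**Remark 1.** Consider the setting of [1, Theorem 3] itself: a line with $\beta=1$, $B=10$, the source at one end and the belief supported on the last tenth. A policy that tests only nodes of positive estimated probability finds nothing before day $0.45N-O(1)$, because the support of its belief and the infection both move at speed at most one. The proof of Theorem 1 for $d=1$ applies unchanged to this line and gives $C^{STS}=O(\sqrt N)$ with certainty. The ratio is then $\Omega(\sqrt N)$.

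## V. Conclusions and Future Work

We found the optimal order of cumulative infections on tori and the budget at which containment becomes possible. Exploitation can miss this optimum by a polynomial factor even when its probabilities are exactly right.

For $\beta<1$ and $d\ge3$, a polylogarithmic gap remains in the critical budget. For $d=2$ we have not decided whether a constant budget suffices. We also make no claim about the randomized policy REEr of [1].

### A. Impact Statements

The results assume a known, static lattice, a single source, error-free tests, and no latency or recovery. The exponents depend on these assumptions and should not be read as estimates for real contact networks.

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For $x\notin\mathcal D$,
$$S(\mathcal D\cup\{x\})-S(\mathcal D)=\beta u_x\sum_{y\in\partial_x}(1-u_y)\prod_{z\in\partial_y\setminus(\mathcal D\cup\{x\})}(1-\beta u_z).$$
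This lies between $2d\beta u_x(1-2d\bar u)$ and $2d\beta u_x$. So if $u_x<(1-2d\bar u)u_{x'}$, then $S(\mathcal D\cup\{x\})<S(\mathcal D\cup\{x'\})$ for every $\mathcal D$ containing neither node. Hence RbEx ranks $x'$ above $x$, and the greedy policy adds $x$ to the untested set before $x'$. An untested set containing $x'$ but not $x$ is improved by exchanging the two, so it is not a minimizer. ∎

*Proof of Lemma 2.* We use induction on $\sigma(x)$. The claim holds for the source. Let $x$ be infected by $y$, so that $\sigma(y)\le\varphi(y)+1$ by induction. In case (b) we are done. In case (a), $\sigma(y)=\varphi(y)+1$ is impossible, since $y$ would be isolated before transmitting. So $y$ is isolated by day $\varphi(y)$, and $\sigma(x)\le\varphi(y)\le\varphi(x)+1$. ∎

## Appendix B. Proof of Theorem 1

Take $K\ge4(d+1)$, so that $R\ge\ell^4$ and scales exist. By (2), the search finds a positive node $z_0$ with probability at least $1-e^{-dR/4}$. Assume that it does. Then $|z_0-s|\le T_1$.

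If $d=1$, each value of $\varphi$ is taken at most four times, so eight tests per day suffice. By Lemma 2 and (1), every infected $x$ has
$$|x-z_0|-T_1\le\sigma(x)\le T_1+|x-z_0|/2+1.$$
Thus $|x-z_0|\le4T_1+2$, which proves this case.

Now let $d\ge2$. Steps 1–6 treat the general parameters, and Step 7 treats the variant for $\beta=1$. We analyze the policy without the budget cap, and then show that the cap is unlikely to be reached.

**Step 1: Preliminaries.**

Since $\sum_r3h_r\le6R$, all tests after the search lie within distance $12T_1$ of $z_0$. They therefore lie in $\Omega=\{x:|x-s|\le13T_1\}$. Extend the weights in the ball of Algorithm 1 independently to all of $\mathbb Z^d$, and run the process there. We will show that it stays within distance $3T_1+1$ of $s$, so it coincides with the process on the torus. In the rest of this appendix, $W$ and $\tau$ refer to $\mathbb Z^d$.

We use two published results. They hold for i.i.d. positive weights with an exponential moment on $\mathbb Z^d$, $d\ge2$. Let $\mu$ be the time-constant norm, given on $\mathbb Z^d$ by $\mu(x)=\lim_k\mathbb EW(0,kx)/k$. In our case $|x|\le\mu(x)\le|x|/\beta$. For $|x|>1$ and $\lambda\ge0$, [10, Theorem 3.2] and the main theorem of [11] state respectively that
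$$\mu(x)\le\mathbb EW(0,x)\le\mu(x)+C|x|^{1/2}\log|x|,$$
$$\Pr\Big(|W(0,x)-\mathbb EW(0,x)|\ge\lambda\sqrt{|x|/\log|x|}\Big)\le Ce^{-c\lambda}.$$

Let $\mathcal E$ be the event that, for all edges $e$ and nodes $x,y$ within distance $N$ of $s$,
$$w_e\le L,\qquad|W(x,y)-\mu(x-y)|\le\ell^2|x-y|^{1/2}.\tag{4}$$
For $|x-y|\le1$ the second bound follows from the first. A union bound, with $\lambda=\ell^2/4$ and $\Pr(w_e>L)\le N^{-d-4}$, gives $\Pr(\mathcal E)\ge1-N^{-3}$. Assume $\mathcal E$ from now on.

Define the *slack* $g=\varphi-\tau$. Within distance $N/2$ of $s$, $\tau$ is $L$-Lipschitz and $g$ is $2L$-Lipschitz. Along a geodesic $s=x_0,\dots,x_m$, $\tau$ increases by at least $1$ per step. So (3) gives
$$g(x_i)-g(x_k)\ge0.99(k-i)-1\qquad(i\le k).\tag{5}$$

**Step 2: The tests barely delay the spread.**

**Lemma 3.** *If $g(x)\ge3D$, then $\sigma(x)\le\tau(x)+D$.*

*Proof.* Fix a geodesic $s=x_0,\dots,x_m=x$. Call $v$ an *obstacle* if it becomes isolated on a day in $[\tau(v),\tau(v)+2D]$. The source is not an obstacle, since $T_0>2D$.

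By (5), every $v$ within distance $2$ of the geodesic has $g(v)\ge3D-1-4L>2D$. Its sweep tests are therefore too late to make it an obstacle. So every obstacle within distance $2$ of the geodesic lies in
$$X=r_0\mathbb Z^d\cup\{\text{positive search nodes}\}.$$
Distinct points of $X$ are at distance at least $5$.

If an $r$-probe makes $x_i$ an obstacle, then $x_i\in r\mathbb Z^d$ and $g(x_i)\in[h_r,h_r+2D]$. Two such nodes would be at least $r\ge3D$ steps apart, contradicting (5). The geodesic thus contains at most one obstacle per scale, and at most $\ell+m_0\le2\ell$ in all.

For each obstacle $x_i$ with $0<i<m$, replace $x_{i-1},x_i,x_{i+1}$ by a path of at most four edges that avoids $x_i$ and stays within distance $2$ of it. This is possible because $d\ge2$. The resulting walk contains no obstacle except possibly $x$. Its weight is at most $\tau(x)+4L\cdot2\ell=\tau(x)+D$.

The weight of the walk up to any of its nodes $v$ is at most $\tau(v)+D+2L$. If $v$ is infected by that day and is not an obstacle, it stays unisolated long enough to cross the next edge, because $D+3L\le2D$. By induction along the walk, every node is infected no later than the weight of the walk up to it. ∎

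**Step 3: The probes track the surface $\{g\approx0\}$.**

**Lemma 4.** *For every scale $r$:*

*(a) every $z\in r\mathbb Z^d$ with $|g(z)|\le\frac32h_r$ receives an $r$-probe;*

*(b) every $x$ with $|g(x)|\le\frac34h_r$ is $r$-flagged;*

*(c) every $r$-flagged $x$ has $|g(x)|\le8Lh_r$.*

*Proof.* A positive $r$-probe at $z$ implies $g(z)\ge h_r$, by (1). A negative one implies $g(z)<h_r+D\le\frac98h_r$, by Lemma 3. Since $g$ is $2L$-Lipschitz, (c) follows.

Statement (a) holds for $r_1$, because such a $z$ has $|z-s|\le\tau(z)\le3T_1+\frac32R\le5T_1$. Statement (b) for $2r$ implies (a) for $r$. It remains to derive (b) from (a) at the same scale.

Let $[v]$ be a point of $r\mathbb Z^d$ nearest to $v$. Then $|v-[v]|\le dr/2$ and $|g(v)-g([v])|\le h_r/8$. Suppose $|g(x)|\le\frac34h_r$. Then $|g([x])|\le\frac78h_r$, so $[x]$ is probed and the result is negative.

Follow a geodesic from $x$ back toward $s$, and stop at the first $y$ with $g(y)\ge\frac54h_r$. Such a node exists because $g(s)\ge2T_1\ge2h_r$. By (5), $|x-y|\le\frac52h_r$. Also $g(y)\le\frac54h_r+2L\le\frac{11}8h_r$. Hence $\frac98h_r\le g([y])\le\frac32h_r$, so $[y]$ is probed and the result is positive. Both $[x]$ and $[y]$ are within distance $3h_r$ of $x$. ∎

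We now verify the hypothesis of Lemma 2. Let $\sigma(y)\le\varphi(y)+1$, so that $g(y)\ge-1$. If $g(y)\le4D$, then $y$ is $r_0$-flagged by Lemma 4(b), and case (a) of Lemma 2 holds. Otherwise every neighbor $x$ has $g(x)\ge3D$. Lemma 3 then gives $\sigma(x)\le\varphi(x)$, which is case (b). Therefore every infected node lies within distance $3T_1+1$ of $s$, and the number of infections is
$$O(R^d)=O\big((N/B)^{d/(d+1)}\big).\tag{6}$$

**Step 4: Level sets of $\tau$.**

Let $F_t=\{x:\tau(x)=t\}$. Bounds on the total size of the infection boundary appear in [12]. We need the following local estimate.

**Lemma 5.** *For every integer $t\le N/2$ and every axis-parallel cube $Q\subset\mathbb R^d$ of side $\rho\ge1$, we have $|F_t\cap Q|\le\ell^C\rho^{d-1}$.*

*Proof.* Let $f(\rho)$ be the supremum of $|F_t\cap Q|/\rho^{d-1}$ over cubes of side $\rho$, and put $A=d/\beta$. We first show that
$$f(\rho)\le Cf(\rho^{2/3})\qquad\text{for }\ell^{12}\le\rho\le t/(AL).\tag{7}$$
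Put $\eta=\rho^{2/3}$, so that $\ell^2\rho^{1/2}\le\eta$. Each $x\in F_t\cap Q$ has $|x-s|\ge t/L\ge A\rho$. We can thus choose $y=y(x)$ on a geodesic from $s$ to $x$ with $|y-x|=\lceil A\rho\rceil$. For every $x'\in F_t\cap Q$,
$$W(y,x')\ge\tau(x')-\tau(y)=\tau(x)-\tau(y)=W(y,x).$$
By (4), it follows that
$$\mu(y-x')\ge\mu(y-x)-C\eta.\tag{8}$$

Let $\theta_x=(y-x)/\mu(y-x)$. Fix a finite $\frac12$-net of the unit sphere of $\mu$. Assign each $x$ to a net point $e$ with $\mu(\theta_x-e)\le\frac12$.

Take $x,x'$ assigned to the same $e$, and write $x'-x=ae+v$ with $v$ orthogonal to $e$. Exchanging the two nodes if necessary, assume $a\ge0$. Then
$$a=\mu(ae)\le\sqrt d\,\|x'-x\|_2/\beta\le A\rho\le\mu(y-x).$$
Consequently
$$\mu(y-x')\le\mu(y-x-a\theta_x)+a\,\mu(\theta_x-e)+\mu(v)\le\mu(y-x)-a/2+\mu(v).$$
Comparing with (8) gives $a\le2\mu(v)+C\eta$. So two nodes assigned to $e$ whose projections on $e^\perp$ are within $\eta$ of each other are themselves within $C\eta$. The projection of $Q$ is covered by $C(\rho/\eta)^{d-1}$ sets of diameter $\eta$. Hence $F_t\cap Q$ is covered by $C(\rho/\eta)^{d-1}$ cubes of side $\eta$, which proves (7).

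For $1\le\rho\le\ell^{12}$ we have trivially $f(\rho)\le2^d\ell^{12}$. From any $\rho\le N$, this range is reached after $O(\log\ell)$ applications of $\rho\mapsto\rho^{2/3}$. Thus $f(\rho)\le\ell^C$ for all $\rho\le\rho_0:=\max\{1,t/(AL)\}$. Finally, $F_t$ is covered by $(CL)^d$ cubes of side $\rho_0$, which handles $\rho>\rho_0$. ∎

**Step 5: Level sets of $\varphi$.**

The next proof follows the method of local nondeterminism used for local times of Gaussian processes [13].

**Lemma 6.** *Let $\mathcal A\subset\Omega$ be a fixed set with $|\mathcal A\cap Q|\le\Gamma\rho^{d-1}$ for every cube of side $\rho\ge1$, where $\Gamma\ge1$. Fix an integer $a$, and let $Z=|\{x\in\mathcal A:\varphi(x)=a\}|$. Then $Z\le C\Gamma\ell^3R^{d-2}$ with probability at least $1-N^{-4}$.*

*Proof.* For distinct $x_1,\dots,x_m\in\mathcal A$, put $\delta_i=\min\{R,\min_{k<i}\|x_i-x_k\|_\infty\}$. We claim that
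$$\Pr\big(\varphi(x_i)=a\mid\psi(x_1),\dots,\psi(x_{i-1})\big)\le\frac8{\varepsilon\delta_i}.\tag{9}$$
This is trivial if $\delta_i<2$. Otherwise choose $j$ with $2^{j+1}\le\delta_i<2^{j+2}$, and $z\in2^j\mathbb Z^d$ with $\|x_i-z\|_\infty\le2^{j-1}$. The variable $\xi_{j,z}$ does not enter $\psi(x_k)$ for $k<i$. Its coefficient in $\psi(x_i)$ is at least $\varepsilon2^{j-1}\ge\varepsilon\delta_i/8$. Conditioning on all the other variables proves (9).

We have $|\mathcal A|/R\le C\Gamma R^{d-2}$. For $y\in\mathcal A$, summing over dyadic shells gives
$$\sum_{x\in\mathcal A\setminus\{y\}}\|x-y\|_\infty^{-1}\le C\Gamma\ell R^{d-2}.$$
So for fixed $x_1,\dots,x_{i-1}$, the sum of the right side of (9) over $x_i$ is at most $M:=Cm\Gamma\ell R^{d-2}/\varepsilon$. Summing over $x_m,\dots,x_1$ in turn yields
$$\mathbb E[Z(Z-1)\cdots(Z-m+1)]\le M^m.$$
By Markov's inequality, $\Pr(Z\ge2M+m)\le2^{-m}$. Take $m=4\ell$ and use $1/\varepsilon=O(\ell)$. ∎

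**Step 6: The daily number of tests.**

Condition on the weights. This fixes $\tau$, the search results and the coordinates, and the $\xi_{j,z}$ remain independent and uniform. There are $O(L^d)$ probes of scale $r_1$ in total, since $r_1>R/(16dL)$.

Fix a day $t\le3T_1+1$ and a scale $r<r_1$. A node receiving an $r$-probe on day $t$ has $\varphi(z)=t+h_r$. By Lemma 4(c) at scale $2r$, it belongs to
$$\mathcal A_{t,r}=\{z\in r\mathbb Z^d\cap\Omega:|\tau(z)-t|\le17Lh_r\}.$$
This set does not depend on the $\xi_{j,z}$. A cube $Q$ of side $\rho<r$ contains at most one of its points. If $\rho\ge r$, the blocks $z+\{0,\dots,r-1\}^d$ with $z\in\mathcal A_{t,r}\cap Q$ are disjoint and lie in a cube of side $2\rho$. On these blocks $|\tau-t|\le18Lh_r$. Lemma 5 gives
$$r^d\,|\mathcal A_{t,r}\cap Q|\le(36Lh_r+1)\,\ell^C(2\rho)^{d-1}.$$
Since $h_r=8dLr$, Lemma 6 applies to $\mathcal A_{t,r}$ with $\Gamma=\ell^C$.

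A node swept on day $t$ has $\varphi(x)\in\{t-1,t\}$ and belongs to $\{x\in\Omega:|\tau(x)-t|\le9Lh_{r_0}\}$. This set lies in a union of $O(\ell^4)$ level sets of $\tau$, so Lemma 6 again applies with $\Gamma=\ell^C$.

We have used Lemma 6 at most $N$ times. Hence, with probability at least $1-N^{-3}$, no day after the search needs more than $\ell^CR^{d-2}$ tests. The exponent $C$ does not depend on $K$. For any $\Lambda\ge1$,
$$B\ge\Lambda N^{(d-2)/(2d-1)}\ \Longrightarrow\ B^{d+1}\ge\Lambda^{2d-1}(N/B)^{d-2}\ \Longrightarrow\ B\ge\Lambda(R/2)^{d-2}.\tag{10}$$
With $\Lambda=\ell^K$ and $K$ large, the budget is never exceeded, and (6) applies to the capped policy. The total failure probability is at most $e^{-dR/4}+2N^{-3}\le1/N$.

**Step 7: The case $\beta=1$, $d\ge3$.**

Here $\tau(x)=|x-s|$. We first prove Lemma 3 with $D=4d+4m_0$. Obtain $s'$ and $x'$ from $s$ and $x$ by adding $1$ to each even coordinate. Walk from $s$ to $s'$ by a shortest path, then to $x'$ along at most $d$ axis-parallel segments, and then to $x$ by a shortest path. Erase loops.

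Every interior node of this path has an odd coordinate, so it is not in $r_0\mathbb Z^d$. Detour around the positive search nodes as in Step 2. We obtain a walk $s=v_0,\dots,v_m=x$ whose interior avoids $X$, with $m\le\tau(x)+4d+2m_0\le\tau(x)+D$. If $g(x)\ge3D$, then $\varphi(v_i)\ge\varphi(x)-(m-i)>i$. So for $i<m$, the node $v_i$ is not isolated by day $i$. By induction $\sigma(v_i)\le i$, which proves Lemma 3. Step 3 now applies unchanged.

To count tests, note that the value of $\varphi(z)$ leaves at most $200$ choices for the first coordinate of a tested node. Given all coordinates but the second, the condition $z\in\mathcal A_{t,r}$ leaves $O(1)$ choices for the second. So there are $O((R/r)^{d-2})$ probes of scale $r$ per day. In the same way there are $O(R^{d-2})$ sweep tests per day. Since $d\ge3$, the total is $O(R^{d-2})$. Applying (10) with $\Lambda=K$ completes the proof. ∎

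## Appendix C. Proof of Theorem 2

Let $\mathcal H_T$ be the event that all tests on days $0,\dots,T-1$ are negative. Part (ii) of the next lemma adapts the isoperimetric argument of [4].

**Lemma 7.** *Let $T\to\infty$ with $T=o(n)$. For every prior and every policy:*

*(i) $\Pr(\mathcal H_T\text{ and }C^\pi<c_0T^d)\to0$, for some $c_0=c_0(d,\beta)>0$;*

*(ii) if $d\ge3$ and $B=o(T^{d-2})$, then $\Pr(\mathcal H_T\text{ and }C^\pi\le(1-\eta)N)\to0$ for every fixed $\eta\in(0,1)$.*

*Proof.* Let $I_t=\{x:\sigma(x)\le t\}$. On $\mathcal H_T$ we have $I_T=\{x:\tau(x)\le T\}$. By (2) and a union bound, the latter set contains the ball of radius $\beta T/2$ around $s$ with probability $1-o(1)$. This ball has at least $c_0T^d$ nodes, which proves (i).

For (ii) we use the inequality of [14]. In the grid $\{1,\dots,n\}^d$, a set of $k\le N/2$ nodes has at least $\min_{1\le j\le d}jk^{1-1/j}n^{d/j-1}\ge k^{1-1/d}$ boundary edges. The torus contains this grid, so every $I\subset\mathcal V$ has at least $\min\{|I|,N-|I|\}^{1-1/d}$ boundary edges.

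Fix $a>0$ with $a^d\le c_0$ and $a\le\beta\eta/(2^{d+2}d^2)$. Suppose that $t\ge T$ and $(at)^d\le|I_t|\le(1-\eta)N$. Then $I_t$ has at least $\eta(at)^{d-1}$ boundary edges. At most $2dB(t+1)$ of them meet an isolated node, and this is $o(t^{d-1})$ uniformly in $t\ge T$. So at least $\eta(at)^{d-1}/(4d)$ susceptible nodes have a non-isolated infectious neighbor.

Given the past, these nodes are infected independently, each with probability at least $\beta$. By the Chernoff bound, except with probability $\exp(-c_\eta t^{d-1})$,
$$|I_{t+1}|\ge(at)^d+\frac{\beta\eta(at)^{d-1}}{8d}\ge(a(t+1))^d.$$
The sum of the exceptional probabilities over $t\ge T$ tends to zero, and the proof of (i) supplies $|I_T|\ge(aT)^d$. Outside the exceptional events, $|I_t|\ge(at)^d$ persists until $|I_t|>(1-\eta)N$, which must therefore happen. ∎

Now fix the policy's internal randomness, and consider the tests it makes while all results are negative. On days $0,\dots,T-1$ these involve at most $BT$ nodes. If $\mathcal H_T$ fails, the source is within distance $T-1$ of one of them. Hence
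$$\Pr(\mathcal H_T^c)\le BT(2T)^d\cdot\frac2N.$$

For part (i) of the theorem, take $T=\lfloor(N/(2^{d+2}B))^{1/(d+1)}\rfloor$. Then $\Pr(\mathcal H_T)\ge\frac12$, and Lemma 7(i) applies.

For part (ii), take $T=\lfloor N^{1/(2d-1)}\rfloor$. Then $BT^{d+1}=o(N)$ and $B=o(T^{d-2})$. So $\Pr(\mathcal H_T)\to1$, and Lemma 7(ii) applies. ∎

## Appendix D. Proof of Theorem 3

**Step 1: The prior.**

Let $T\to\infty$ be integers with $T=o(N^{1/(d+1)})$. Then $BT=o(N)$. Put $\rho=6T+\lceil B^{1/d}\rceil$, so that $T(\rho+4T)^d=o(N)$. The torus therefore contains disjoint cubes $Q_0,\dots,Q_{T-1}$ with $\rho$ nodes per side. The *core* of $Q_j$ consists of its nodes at distance more than $3T$ from its complement. It has at least $B$ nodes.

Let $\gamma=(T^{d+1}/N)^{1/2}$ and $\delta=\gamma/T$. Give mass $p_j$ to each node of $Q_j$ and mass $p_T$ to every other node, where $p_j=(1+\delta)^{T-j}p_T$ and the total mass is $1$. Since $p_0/p_T\le e^\gamma\to1$, this prior is almost uniform.

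**Step 2: Exploitation finds nothing for $T$ days.**

Fix the policy's internal randomness, and let $U_t=Q_0\cup\dots\cup Q_t$, with $U_{-1}=\varnothing$. We show by induction that, for $t<T$, the tests made on day $t$ after only negative results lie within distance $t$ of $U_t$.

Assume this for all days before $t$. A source at distance more than $2T$ from $U_{t-1}$ then makes $\mathcal H_t$ certain. Hence
$$\Pr(\mathcal H_t)\ge1-2T(\rho+4T)^d/N=1-o(1).\tag{11}$$
On $\mathcal H_t$ no node has been isolated, so
$$u_x(t)=\frac1{\Pr(\mathcal H_t)}\sum_{v:\,|v-x|\le t}p(v)\Pr\big(\mathcal H_t,\ W(v,x)\le t\mid s=v\big).$$
By translation invariance, $V_t=\sum_v\Pr(W(v,x)\le t)$ does not depend on $x$, and $1\le V_t\le(2T)^d$. It follows that $\bar u\le4(2T)^d/N=O(\gamma\delta)=o(\delta)$.

Let $x'$ be in the core of $Q_t$. Every $v$ within distance $t$ of $x'$ lies in $Q_t$, at distance more than $2T$ from $U_{t-1}$. Therefore $u_{x'}(t)=p_tV_t/\Pr(\mathcal H_t)$.

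Let $x$ be at distance more than $t$ from $U_t$. Every $v$ within distance $t$ of $x$ has $p(v)\le p_{t+1}$. For large $N$ this gives
$$u_x(t)\le\frac{u_{x'}(t)}{1+\delta}<(1-2d\bar u)\,u_{x'}(t).$$
Testing $x$ would leave some core node untested, contrary to Definition 1. This completes the induction. The argument for (11) now applies with $t=T$, and gives $\Pr(\mathcal H_T)=1-o(1)$.

**Step 3: Comparison with STS.**

For (i), we may assume $\omega\le\ell$. Take $T=\lfloor N^{1/(d+1)}\omega^{-1/(2d)}\rfloor$. By Lemma 7(i) and Theorem 1, with probability $1-o(1)$,
$$\frac{C^\pi}{C^{STS}}\ge\frac{c_0T^d}{K(N/B)^{d/(d+1)}}\ge\frac{c\,B^{d/(d+1)}}{\sqrt\omega}\ge\frac{B^{d/(d+1)}}{\omega}.$$

For (ii), the hypothesis on $B$ lets us choose $T=o(N^{1/(d+1)})$ with $B=o(T^{d-2})$. Lemma 7(ii) gives $C^\pi/N\to1$ in probability. Since $B\ge N^{(d-2)/(2d-1)}$, Theorem 1 gives $C^{STS}=O(N^{d/(2d-1)})$ with probability at least $1-1/N$. ∎
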